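# The Offline Sample Complexity of Latent Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent bandit algorithms start from a model of $m$ user types that was learned from logged sessions. We study how many sessions this takes when the model must predict the outcome of every adaptive $n$-round policy over $K$ arms. We assume neither separation nor identifiability. Without contexts, the answer is quasi-polynomial. One parameter-free logging policy needs only $(Kn)^{O(\log mn)}$ sessions, and every logging policy needs $(K/n)^{\Omega(\log m)}$. Previously published upper bounds are exponential in $\min\{m,n\}$, even with adaptive data collection. With $J$ contexts and noisy rewards, the logarithm of the sample complexity is $\min\{m,K,\sqrt n,\sqrt J\}$ up to polylogarithmic factors. Uniformly random logging attains only $\min\{m,K,\sqrt n\}$, so it can be exponentially worse. Our main tool shows that two models that some adaptive policy can tell apart can also be told apart on logarithmically many arms, in the same number of rounds.

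## 1 Introduction

A recommender system has only a few rounds in which to adapt to a new user. Hong et al. [1] propose to divide this task in two. A model with a few latent states is learned offline from logs, and an online policy then infers the state of each user. They analyze the online step and assume that the offline step has recovered the parameters of the model.

That assumption is strong. Spectral methods justify it under rank conditions [4], but in general the parameters of a mixture take exponentially many samples to recover [5], and short sessions may not determine them at all. An online policy does not need the parameters, however. It is enough that the model predicts what each policy would observe. We ask how much offline data such a model requires, and how the data should be logged.

The obstacle is that the logging policy is fixed in advance, while the policies of interest are adaptive. Importance weighting costs $K^n$. Moment matching costs an exponential in $\min\{m,n\}$, even if data collection can be redesigned along the way [6, 7].

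We make three contributions. First, without contexts, we show that a simple logging policy that tends to repeat its own past arms makes quasi-polynomially many sessions sufficient, and that no logging policy makes polynomially many sufficient. Second, for noisy rewards, we determine the exponent of the sample complexity up to polylogarithmic factors for all numbers of states, arms, rounds and contexts. With many contexts, every offline method needs exponentially many sessions. Third, we show that uniform logging is exponentially expensive even without contexts. Sec. 3 gives the algorithms and Sec. 4 gives the analysis.

## 2 Problem Formulation

There are $K$ arms and a set $\mathcal X$ of $J$ contexts. Rewards lie in a known subset of $[0,1]$ with at most $Z$ elements. We assume $m,K,n,Z\ge2$. The letters $c$ and $C$ denote positive absolute constants.

A *latent state* $s$ is identified with its table of reward distributions $P_s(\cdot\mid x,a)$. A *model* $Q$ is a probability distribution over at most $m$ latent states. Both the tables and their weights are unknown. A model is *noisy* if every reward value has probability at least $1/8$ for all $s,x,a$. Bernoulli rewards with means in $[1/8,7/8]$ are an example.

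A *session* draws a hidden state $s\sim Q$ and lasts $n$ rounds. In round $t$, a context $X_t$ is drawn independently from a known distribution $\lambda$. The agent chooses $A_t$ and observes $R_t\sim P_s(\cdot\mid X_t,A_t)$. A *policy* $\pi$ may be randomized and may use the whole history of the session. We write $Q^\pi$ for the law of the session, including the policy's random choices, and define

$$D(Q,Q')=\max_\pi \mathrm{TV}(Q^\pi,Q'^\pi).$$

If $D(\hat Q,Q_*)\le\varepsilon$, then $\hat Q$ predicts the expected total reward of every policy to within $n\varepsilon$. In particular, the Bayes-optimal policy of $\hat Q$ has Bayes regret within $2n\varepsilon$ of the optimum under $Q_*$.

An *offline learner* fixes a policy, called the *logger*, observes $N$ independent sessions, and outputs $\hat Q$. The logger may adapt within a session but not across sessions. The *offline sample complexity* $N^*(\varepsilon)$ is the least $N\ge1$ for which some learner achieves $D(\hat Q,Q_*)\le\varepsilon$ with probability at least $3/4$ for every model $Q_*$. We take the worst case over $\lambda$ and the reward set, and assume $\varepsilon\le1/4$.

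## 3 Algorithms

### 3.1 Logging without Contexts

A *rule* is a map from contexts to arms. When $J=1$, rules are arms, and we run Algorithm 1 with $\mathcal B=[K]$. It is the Pólya urn of Blackwell and MacQueen [12]. It ignores the rewards and does not depend on $m$, $n$ or $\varepsilon$.

> **Algorithm 1** (Urn logger). **Input:** a finite set $\mathcal B$ of rules.
>
> For $t=1,2,\dots$:
> 1. With probability $1/t$, play a uniformly random rule from $\mathcal B$.
> 2. Otherwise, replay the rule of a uniformly random earlier round of this session.

### 3.2 Logging with Contexts

Let $d=\lceil\sqrt J\rceil$, and split $\mathcal X$ into $d$ blocks of at most $d$ contexts each. A *block rule* is arbitrary on one block and plays arm 1 elsewhere. There are at most $dK^d$ block rules.

The *uniform logger* plays an independent uniformly random arm in each round. Our contextual logger tosses a fair coin once per session. It then runs either the uniform logger or Algorithm 1 on the block rules.

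### 3.3 Model Estimation

We fit the model with the standard minimum-distance estimator [13].

> **Algorithm 2** (Model estimation). **Input:** a finite set $\mathcal M$ of models and $N$ sessions logged by $\pi_0$.
> 1. Let $\mathcal E$ consist of the events $\{h:Q^{\pi_0}(h)>Q'^{\pi_0}(h)\}$ for $Q,Q'\in\mathcal M$.
> 2. Let $\mathrm{freq}(E)$ be the fraction of logged sessions in $E$.
> 3. Return $\hat Q\in\mathcal M$ minimizing $\max_{E\in\mathcal E}|\hat Q^{\pi_0}(E)-\mathrm{freq}(E)|$.

## 4 Sample Complexity Analysis

### 4.1 Error Decomposition

Call a logger $\pi_0$ *$(\Gamma,\eta)$-covering* for a class of models, with $\Gamma\ge1$, if all $Q,Q'$ in the class satisfy

$$D(Q,Q')\le\eta+\Gamma\,\mathrm{TV}(Q^{\pi_0},Q'^{\pi_0}).\tag{1}$$

Let $\mathcal M$ be a finite subset of the class. Let $Q_*$ be any population, possibly misspecified, with $D(Q_*,Q_0)\le\kappa$ for some $Q_0\in\mathcal M$. By the definition of $\hat Q$,

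$$\mathrm{TV}(\hat Q^{\pi_0},Q_0^{\pi_0})\le2\max_{E\in\mathcal E}|Q_0^{\pi_0}(E)-\mathrm{freq}(E)|.$$

Hoeffding's inequality and (1) now give, with probability at least $1-\delta$,

$$D(\hat Q,Q_*)\le\kappa+\eta+2\Gamma\Big(\kappa+\sqrt{\ln(2|\mathcal M|^2/\delta)/(2N)}\Big).\tag{2}$$

To handle the whole class, divide the range of every weight and reward probability into intervals of length $\kappa/(m+nZ)$. Put one model from each nonempty cell into $\mathcal M$. Models in the same cell are within $\kappa$ in $D$, by coupling. Taking $\kappa=\varepsilon/(12\Gamma)$ shows that a $(\Gamma,\varepsilon/2)$-covering logger succeeds with

$$N=O\big(\Gamma^2\,mJKZ\,\varepsilon^{-2}\ln(mnZ\Gamma/\varepsilon)\big).\tag{3}$$

It remains to bound $\Gamma$.

### 4.2 Key Steps in Our Proofs

Fix two models. A *test* is a policy together with a bounded score. We view its expected score as a vector indexed by the at most $2m$ states of the two models.

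**Step 1: Decoupling.** Split the arms into two sets. An adaptive test may pass information between the sets in every round. Even so, it is a sum of only $O(mn)$ products $uv$, where $u$ uses one set, $v$ uses the other, and their lengths add up to $n$.

**Step 2: Swapping.** Apply Step 1 to many different splits, and keep the most distinguishing product $u_lv_l$ from each. The advantages of the crossed tests $u_lv_{l'}$ form a matrix of rank at most $2m$ with a large diagonal. Some off-diagonal entry must then be large. The corresponding test avoids a constant fraction of the arms.

**Step 3: Guessing.** After $O(\log K)$ swaps, only $O(\log mn)$ arms remain. The urn produces each vector of pull counts on so few arms with inverse quasi-polynomial probability.

**Step 4: Shortening.** With contexts, simple rules can imitate any policy by rejection sampling, but this makes the session longer. For noisy rewards, we shorten a test by a factor $b$ at a cost of $\exp(\tilde O(b))$.

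### 4.3 Sample Complexity Bounds

Our first result holds for all models. Its coverage constant does not depend on the reward set.

**Theorem 1.** *Let $J=1$. The urn logger is $(\Gamma,0)$-covering with $\Gamma=(Kn)^{C\ln(mn)}$. Consequently,*

$$N^*(\varepsilon)\le(Kn)^{O(\log mn)}\;Z\varepsilon^{-2}\ln(Z/\varepsilon).$$

Because $\eta=0$, the error in (2) decays as $N^{-1/2}$ and is linear in the misspecification $\kappa$. The quasi-polynomial factor cannot be avoided.

**Theorem 2.** *Let $J=1$ and $r=\lfloor\log_2(2m)\rfloor\le n\le K$. Then $N^*(1/4)\ge\frac12(K/n)^r$, even for deterministic binary rewards.*

For binary rewards with $\log_2(2m)\le n\le m^{O(1)}$ and $K\ge n^2$, the two theorems give $\ln N^*(1/4)=\Theta(\log m\cdot\log K)$. We now allow any number of contexts.

**Theorem 3.** *Let $k=\min\{m,K,\sqrt n,\sqrt J\}$ and $\ell=\ln(mnKJ/\varepsilon)$. For the class of noisy models,*

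$$ck-3\le\ln N^*(\varepsilon)\le Ck\ell^6.$$

*The logger of Sec. 3.2 attains the upper bound.*

The same proof determines the cost of uniform logging, which gains nothing from a small context set.

**Corollary 1.** *If the logger is required to be uniform, the bounds of Theorem 3 hold with $k=\min\{m,K,\sqrt n\}$, for every $J\ge1$.*

The lower bounds persist when the learner only has to find one good policy.

**Corollary 2.** *Allow $2m$ states, $K+1$ arms and three reward values. Suppose that $N$ is at most one tenth of the lower bound on $N^*$ in Theorem 2 (with $r\le n/2$) or in Theorem 3. Then every offline method for choosing a policy has, on some model, expected Bayes regret at least $\sqrt n/600$ above the optimum.*

The hard family behind Theorem 3 is learnable from polynomially many sessions if the logger may be revised once (Appendix A.4). Its exponential cost therefore comes from learning offline.

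## 5 Related Work

**Latent bandits.** Maillard and Mannor [2], Zhou and Brunskill [3], and Hong et al. [1] study regret with latent user types. The closest work to ours is that of Kwon et al. [6]. They learn a near-optimal policy without contexts from $\mathrm{poly}(K)+\mathrm{poly}(m,n)^{\min\{m,n\}}$ sessions, designing later experiments from earlier data. Their moment bound for reward-mixing MDPs [7] yields $(KnZ)^{O(\min\{m,n\})}$ sessions under uniform logging. Theorem 1 replaces these exponential bounds by a quasi-polynomial one. Theorem 2 shows that the polynomial dependence on $K$ in [6] requires adaptive data collection.

**Off-policy evaluation.** Li et al. [11] evaluate bandit algorithms by rejection sampling, which we use in Step 4. Kwon et al. [8] give a coverage bound for latent MDPs, with a resulting sample complexity that is exponential in $m$. Hardness results for history-dependent policies in general POMDPs appear in [9, 10]. Our lower bounds have a static hidden state and hold for every logger.

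**Mixtures and low rank.** For mixtures of deterministic vectors, the power of logarithmically many coordinates is the basis of partial identification [16]. A related algebraic phenomenon is rank concentration [17]. Steps 1–2 establish such a property for stochastic rewards and adaptive tests, at a fixed session length. Step 1 combines barycentric spanners [14] with a construction from the theory of random systems [15]. The case $k=m$ of our upper bound adapts an induction of Chen and Moitra [18], also used in [7]. Polynomial approximation and moment matching, which underlie Step 4 and the exponential lower bound, are standard for mixtures [19, 20].

## 6 Conclusions

The offline step of a latent bandit has quasi-polynomial sample complexity without contexts, and a logger that repeats its arms attains it. With many contexts, or with uniform logging, the cost can be exponential.

Our results are statistical, and Algorithm 2 is not computationally efficient. The upper bound in Theorem 3 uses noisy rewards and independent contexts. We do not know whether the noise condition can be removed, or whether $\log mn$ can be replaced by $\log m$ in Theorem 1.

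## A Proofs

For the upper bounds, fix models $Q,Q'$ and let $\nu=Q-Q'$. Let $\mathcal S$ be the union of their supports and $M=|\mathcal S|\le2m$. For a signed measure $\mu$ on $\mathcal S$, write $\mu(f)=\sum_s\mu(s)f(s)$.

A *probe* $b$ returns an outcome $y\sim P_s(\cdot\mid b)$ from a finite set, independently at each pull given $s$. Arms are probes when $J=1$. Rules are probes whose outcome is a context and a reward. For a history $h=(b_1,y_1,\dots,b_t,y_t)$, put $p_h(s)=\prod_iP_s(y_i\mid b_i)$.

Let $\mathcal C_t(\mathcal B)\subset\mathbb R^{\mathcal S}$ be the set of expected scores of randomized procedures that pull at most $t$ probes from $\mathcal B$ and output a score in $[-1,1]$. These procedures appear only in the analysis and may depend on $\mathcal S$. We use three facts.

- The set $\mathcal C_t$ is compact, convex and symmetric, and it grows with $t$.
- It is the convex hull of the functions $\sum_h\phi(h)p_h$, where $|\phi|\le1$ and $h$ ranges over the histories of a deterministic $t$-round policy.
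- If $u\in\mathcal C_t$ and $v\in\mathcal C_{t'}$, then $uv\in\mathcal C_{t+t'}$, by running one test after the other.

Define $\|\mu\|_{t,\mathcal B}=\max_{f\in\mathcal C_t(\mathcal B)}|\mu(f)|$. When $\mathcal B$ contains all rules, $\|\nu\|_{n,\mathcal B}=2D(Q,Q')$.

### A.1 Proof of Theorem 1

**Lemma 1 (Decoupling).** *For every $T\subseteq\mathcal B$ there are $j\in\{0,\dots,n\}$, $u\in\mathcal C_{n-j}(\mathcal B\setminus T)$ and $v\in\mathcal C_j(T)$ such that*

$$|\nu(uv)|\ge\frac{\|\nu\|_{n,\mathcal B}}{M(n+1)}.$$

*Proof.* The claim is immediate if $T$ is empty. Otherwise, let $f=\sum_h\phi(h)p_h$ attain $\|\nu\|_{n,\mathcal B}$ with a deterministic policy $\pi$. Split each history $h$ into its subsequence $h'$ outside $T$ and its subsequence $h''$ inside $T$. Define

$$F_j(s,s')=\sum_{h:\,|h''|=j}\phi(h)\,p_{h'}(s)\,p_{h''}(s'),$$

so that $f(s)=\sum_jF_j(s,s)$. It suffices to write each $F_j(s,s)$ as a sum of at most $M$ products of the required form.

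Fix $j$. Whenever we run $\pi$ below, we abort with score 0 if it requests more than $j$ pulls inside $T$ or more than $n-j$ outside. For fixed $s$, we have $F_j(s,\cdot)\in\mathcal C_j(T)$, since the pulls outside $T$ can be simulated from $P_s$.

Choose $v_1,\dots,v_e\in\mathcal C_j(T)$, with $e\le M$, to be a basis of its span of maximum volume. By Cramer's rule, every element of $\mathcal C_j(T)$ has coordinates in $[-1,1]$ in this basis. Extend the coordinate functionals linearly to $\mathbb R^{\mathcal S}$. This gives signed measures $\mu_i$ with $\|\mu_i\|_{j,T}=1$, and

$$F_j(s,s')=\sum_{i=1}^eu_i(s)v_i(s'),\qquad u_i(s)=\sum_{h:\,|h''|=j}\phi(h)\,p_{h'}(s)\,\mu_i(p_{h''}).$$

It remains to show that $u_i\in\mathcal C_{n-j}(\mathcal B\setminus T)$. For histories $g$ over $T$, define

$$U(g)=|\mu_i(p_g)|\quad\text{if }|g|=j,\qquad U(g)=\max_{b\in T}\sum_yU(g,b,y)\quad\text{if }|g|<j.$$

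Backward induction gives $U(\emptyset)=\|\mu_i\|_{j,T}=1$.

Run $\pi$ with real pulls outside $T$ and simulated pulls inside $T$. When the simulated history is $g$ and $\pi$ requests $b\in T$, answer $y$ with probability $U(g,b,y)/U(g)$. These probabilities sum to at most one, and we abort with the remaining probability. By telescoping, a complete history $h$ occurs with probability $p_{h'}(s)|\mu_i(p_{h''})|$. The score $\phi(h)\operatorname{sign}\mu_i(p_{h''})$ therefore has mean $u_i(s)$. ∎

Let $L_0=M(n+1)+1$ and $r_0=\lceil64\ln L_0\rceil$.

**Lemma 2 (Swapping).** *If $q=|\mathcal B|>r_0$, there is a nonempty $\mathcal B'\subset\mathcal B$ with $|\mathcal B'|\le7q/8$ and*

$$\|\nu\|_{n,\mathcal B}\le M^2(n+1)\,\|\nu\|_{n,\mathcal B'}.$$

*Proof.* Draw $L_0$ independent uniformly random subsets $T_l\subseteq\mathcal B$. For $l\ne l'$, the size $|T_l\setminus T_{l'}|$ is $\mathrm{Bin}(q,1/4)$. By Hoeffding's inequality, it is below $q/8$ with probability at most $e^{-q/32}<L_0^{-2}$. We can thus fix sets for which all these differences have size at least $q/8$.

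Apply Lemma 1 to each $T_l$ to obtain $j_l,u_l,v_l$. By the pigeonhole principle, some $M+1$ indices share the same value of $j_l$. On these indices, form the matrix

$$G_{ll'}=\nu(u_lv_{l'})=\sum_{s\in\mathcal S}\nu(s)u_l(s)v_{l'}(s).$$

Its rank is at most $M$, so it has a nonzero null vector. If $l$ indexes an entry of this vector of largest magnitude, then $|G_{ll}|\le\sum_{l'\ne l}|G_{ll'}|$. Hence $|G_{ll'}|\ge|G_{ll}|/M$ for some $l'\ne l$.

Since $j_l=j_{l'}$, the test $u_lv_{l'}$ takes at most $n$ rounds. It pulls no probe in $T_l\setminus T_{l'}$. Let $\mathcal B'$ be the complement of that set. It contains $T_{l'}$, so it is nonempty. ∎

**Lemma 3 (Urn coverage).** *Let $\pi_0$ be Algorithm 1 on a set $\mathcal B$ of $q$ probes. Then*

$$\|\nu\|_{n,\mathcal B}\le(qn)^{C\ln(mn)}\,\|Q^{\pi_0}-Q'^{\pi_0}\|_1.$$

*Proof.* At most $\ln q/\ln(8/7)\le8\ln q$ applications of Lemma 2 give a set $\mathcal B_0$ of at most $r_0$ probes with

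$$\|\nu\|_{n,\mathcal B}\le q^{8\ln(M^2(n+1))}\,\|\nu\|_{n,\mathcal B_0}.\tag{4}$$

For a vector $\mathbf n=(n_b)$ of pull counts with sum $n$, let $\|\nu\|_{\mathbf n}$ be the $\ell_1$ distance between the outcome laws of the two models when each $b$ is pulled $n_b$ times. This does not depend on the order of the pulls. The history of a deterministic policy is determined by its counts and the list of outcomes of each probe. Therefore

$$\|\nu\|_{n,\mathcal B_0}\le\sum_{\mathbf n\text{ supported on }\mathcal B_0}\|\nu\|_{\mathbf n}.\tag{5}$$

Put $\alpha=1/q$. In round $t$, the urn plays a probe that it has used $i$ times with probability $(i+\alpha)/t$. So a count vector supported on $\mathcal B_0$ has probability

$$\Pr(\mathbf n)=\prod_{b:\,n_b>0}\frac{\alpha(\alpha+1)\cdots(\alpha+n_b-1)}{n_b!}\ge\prod_{b:\,n_b>0}\frac{\alpha}{n_b}\ge(qn)^{-r_0}.$$

The urn ignores outcomes, so $\|Q^{\pi_0}-Q'^{\pi_0}\|_1=\sum_{\mathbf n}\Pr(\mathbf n)\|\nu\|_{\mathbf n}$. Combining this with (4) and (5) proves the lemma. ∎

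Theorem 1 follows from Lemma 3 with $\mathcal B=[K]$ and from (3).

### A.2 Proof of Theorem 2

Both lower bounds use the following argument. Let a random index determine two models $Q_+,Q_-$ with $D(Q_+,Q_-)>1/2$. Suppose that every logger $\pi_0$ satisfies

$$\mathbb E\,\mathrm{TV}(Q_+^{\pi_0},Q_-^{\pi_0})\le\tau,\tag{6}$$

where the expectation is over the index. For each index, a successful learner distinguishes the two models with probability at least $3/4$. The two laws of the dataset are then at total variation distance at least $1/2$. Subadditivity over sessions gives $N^*(1/4)\ge1/(2\tau)$.

For Theorem 2, the index is a uniformly random set $T$ of $r$ arms. A state $z\in\{0,1\}^T$ pays $z_a$ on arm $a\in T$ and pays 0 elsewhere. Let $Q_+$ and $Q_-$ be uniform over the strings of even and odd parity. Each has $2^{r-1}\le m$ states, and $D(Q_+,Q_-)=1$.

Any $r-1$ coordinates are uniform under both models. So a history that misses an arm of $T$ has the same probability under both. Given the past, the unpulled members of $T$ form a uniform subset of the unpulled arms. The probability of pulling all of $T$ is thus at most $\binom nr/\binom Kr\le(n/K)^r$. This proves (6) with $\tau=(n/K)^r$. ∎

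### A.3 Proof of Theorem 3: Upper Bound

**Lemma 4 (Shortening).** *Let $\eta,\beta\in(0,1)$. Suppose that $P_s(y\mid b)\le8P_{s'}(y\mid b)$ for all $s,s',b,y$. Suppose also that each $P_s(y\mid b)$ is either independent of $s$ or at least $\beta$ for all $s$. Put $\Lambda=\ln(8ML/(\eta\beta))$. If $t\le L$ and $t^2\ge CL\Lambda^4$, then every $f\in\mathcal C_L$ is within $\eta$, at every state, of an element of*

$$\exp\big(C(L/t)\Lambda^5\big)\,\mathcal C_t.$$

*Proof.* By convexity, take $f=\sum_h\phi(h)p_h$ for a deterministic $L$-round policy. Assign each possible history to a state that maximizes $p_h$. Fix a state $s_0$ and let $\mathcal H$ be the set of histories assigned to it. Write $\mathbb E$ for expectation over $h$ under $s_0$. Put $\rho_h=p_h/p_h(s_0)$, so that $\rho_h\le1$ on $\mathcal H$.

We will construct $g_h\in\exp(O((L/t)\Lambda^5))\,\mathcal C_t$ such that, for every $s$,

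$$\mathbb E\big[|\rho_h(s)-g_h(s)|\,\mathbf 1_{\mathcal H}\big]\le6e^{-\Lambda}\le\eta/M.\tag{7}$$

Summing $\mathbb E[\phi(h)g_h\mathbf 1_{\mathcal H}]$ over $s_0$ then proves the lemma.

For $h=(b_i,y_i)_{i\le L}$, define

$$\xi_{b,y}(s)=\frac{P_s(y\mid b)}{P_{s_0}(y\mid b)}-1,\qquad d_b=\sum_yP_{s_0}(y\mid b)\,\xi_{b,y}^2,\qquad V_h=\sum_{i=1}^Ld_{b_i}.$$

Write $\xi_i=\xi_{b_i,y_i}$, so that $\rho_h=\prod_i(1+\xi_i)$. Each $\xi_i$ lies in $[-1,7]$ and has conditional mean zero under $s_0$. Also, $\xi_{b,y}\in\beta^{-1}\mathcal C_1$, and hence $V_h\in L\beta^{-2}\mathcal C_2$. Set $V_0=30\Lambda$.

*Large $V_h$.* The conditional mean of $\sqrt{1+\xi_i}$ equals that of $1-\frac12(\sqrt{1+\xi_i}-1)^2$. This is at most $1-d_{b_i}/30$, because $2(1+\sqrt8)^2\le30$. Multiplying over rounds gives $\mathbb E[\sqrt{\rho_h}\,e^{V_h/30}]\le1$. Since $\rho_h\le\sqrt{\rho_h}$ on $\mathcal H$, at every state we have

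$$\mathbb E\big[\rho_h\mathbf 1_{\mathcal H}\mathbf 1\{V_h>V_0\}\big]\le e^{-\Lambda}.\tag{8}$$

*Small $V_h$.* Let $\psi_h$ be the sum of the monomials of degree at most $R$ in the expansion of $\prod_i(1+\xi_i)$. Let $\tilde\xi_i$ equal $\xi_i$ if $\sum_{i'\le i}d_{b_{i'}}\le18V_0$, and equal 0 otherwise. This condition is decided before $y_i$ is drawn.

For complex $z$ with $|z|=2$, the conditional mean of $|1+z\xi_i|^2$ is $1+4d_{b_i}$. Hence $\mathbb E|\prod_i(1+z\tilde\xi_i)|^2\le e^{72V_0}$. By Cauchy's formula, the coefficient of $z^j$ in this product has expected magnitude at most $2^{-j}e^{36V_0}$. For a suitable $R=O(\Lambda)$, it follows that

$$\mathbb E\big[|\rho_h-\psi_h|\,\mathbf 1\{V_h\le18V_0\}\big]\le2^{-R}e^{36V_0}\le e^{-\Lambda}.\tag{9}$$

There are at most $(L+1)^R$ monomials, so $\psi_h\in e^{O(\Lambda^2)}\mathcal C_R$. Fix $\delta$ with $\ln(1/\delta)=O(\Lambda^2)$ such that $\delta(1+|\psi_h|)\le e^{-\Lambda}$ always holds.

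*A short cutoff.* We construct $w_h$ satisfying

$$|w_h|\le1,\qquad|w_h-1|\le2\delta\ \text{ if }V_h\le V_0,\qquad|w_h|\le\delta\ \text{ if }V_h>18V_0.\tag{10}$$

Let $a\ge2$ be an integer chosen below, and let $W=6a^2V_0$. The Fejér polynomial $F$, defined by $F(\sin^2\varphi)=\sin^2(a\varphi)/(a^2\sin^2\varphi)$, has degree $a-1$ and maps $[0,1]$ into itself. On that interval,

$$1-2a^2z\le F(z)\le1/(a^2z),$$

where the lower bound uses $F(0)=1$ and Markov's inequality for derivatives. So $F(V/W)\ge2/3$ for $0\le V\le V_0$, and $F(V/W)\le1/3$ for $18V_0\le V\le W$.

Let $i_0=\lceil18\ln(1/\delta)\rceil$ and define the polynomial $G(z)=\Pr(\mathrm{Bin}(i_0,F(z))\ge i_0/2)$. By Hoeffding's inequality, $G(V/W)$ is at least $1-\delta$ on the first range and at most $\delta$ on the second. Its degree is $\Delta=O(a\Lambda^2)$. Since $|G|\le1$ on $[0,1]$, its coefficients have total magnitude $e^{O(\Delta)}$. Thus

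$$G(V_h/W)\in e^{O(a\Lambda^3)}\,\mathcal C_{2\Delta}.\tag{11}$$

This function may be large at *far* states, those with $V_h>W$. We suppress them with one more test. Pull $\lfloor t/2\rfloor$ probes, each chosen independently and uniformly from the list $b_1,\dots,b_L$. Reject a far state $s'$ if the sample mean of $\xi_{b,y}(s')$ is below $v/2$, where $v=V_h(s')/L$.

Under $s'$, this statistic has mean $v$. Under a state with $V_h\le V_0$, its mean is at most $v/4$, by the Cauchy–Schwarz inequality and $W\ge24V_0$. Under every state, it is bounded by 7 and has second moment at most $8v$. Let $\chi_h\in\mathcal C_{\lfloor t/2\rfloor}$ be the probability of rejecting all far states. Bernstein's inequality gives

$$\chi_h\le e^{-ctW/L}\ \text{ at far states},\qquad\chi_h\ge1-Me^{-ctW/L}\ \text{ if }V_h\le V_0.$$

Take $a=\lceil C_0(L/t)\Lambda^2\rceil$, so that $tW/L\ge180C_0a\Lambda^3$. For a large constant $C_0$, the factor $e^{-ctW/L}$ is at most $\delta/M$, and its product with the bound in (11) is at most $\delta$. Hence $w_h=\chi_hG(V_h/W)$ satisfies (10).

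*Conclusion.* Put $g_h=\psi_hw_h$. It takes at most $t/2+2\Delta+R\le t$ rounds, because $\Delta=O((L/t)\Lambda^4)$ and $t^2\ge CL\Lambda^4$. Its scale is $\exp(O((L/t)\Lambda^5))$. Finally,

$$|\rho_h-g_h|\le\rho_h|1-w_h|+|w_h|\,|\rho_h-\psi_h|.$$

By (8)–(10), the expectations of these two terms over $\mathcal H$ are at most $2\delta+2e^{-\Lambda}$ and $2e^{-\Lambda}$. This proves (7). ∎

We now show that one of the two loggers of Sec. 3.2 is $(\exp(O(k\ell^6)),\varepsilon/2)$-covering. Mixing them costs a factor of 2, and (3) then gives the upper bound.

Let $\mathcal U$ be the single probe that performs one uniformly logged round. Let $f$ be a test given by a deterministic $n$-round policy. If $n\le C_1k\ell^5$, for a large constant $C_1$, importance weighting gives $f\in K^n\mathcal C_n(\mathcal U)$, which suffices. So assume that $n>C_1k\ell^5$.

**Case $k=m$.** We claim that $f\in(2nK)^{M-1}\mathcal C_{M-1}(\mathcal U)$. This suffices because $M-1\le2m-1\le m^2\le n$. The claim is trivial for $M=1$. Otherwise, fix $s_0$. Let $b_h$ be the rule played after history $h$, and let $f_{hy}$ be the test that remains after its outcome $y$. Telescoping over rounds gives

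$$f(s)=f(s_0)+\sum_{t=0}^{n-1}\sum_{|h|=t}p_h(s_0)\sum_y\big(P_s(y\mid b_h)-P_{s_0}(y\mid b_h)\big)f_{hy}(s).$$

The differences vanish at $s_0$. We may therefore replace each $f_{hy}$ by its inductive representation on $\mathcal S\setminus\{s_0\}$. Importance weighting in one more round puts each inner sum in $(K+1)(2nK)^{M-2}\mathcal C_{M-1}(\mathcal U)$. The claim follows from $1+n(K+1)\le2nK$.

For the other three cases, put $\eta=\varepsilon/8$ and call a context *rare* if $\lambda(x)<\eta/(nJ)$. Giving score 0 to sessions that contain a rare context changes $f$ by at most $\eta$. We also make probes withhold the reward in rare contexts. Since the models are noisy, all probes below satisfy the conditions of Lemma 4 with $\beta=\eta/(8nJK)$ and $\Lambda=O(\ell)$.

**Case $k=\sqrt n$.** Use as probes the pairs $(x,a)$ with $x$ not rare. A test can draw contexts from $\lambda$ itself, so $f$ is an $n$-round test on these probes. Apply Lemma 4 with $L=n$ and $t=\lceil C\sqrt n\,\ell^2\rceil\le n$, at a cost of $\exp(O(\sqrt n\,\ell^3))$. Importance weighting turns a $t$-round test on these probes into a test on $\mathcal U$, at a further cost of $(nJK/\eta)^t=\exp(O(\sqrt n\,\ell^3))$.

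**Case $k=K$.** Simulate each round of $f$ by pulling $\mathcal U$ until the logged arm agrees with the policy. Each attempt succeeds with probability $1/K$, whatever the context and state, so the accepted round has the correct law. Allow $\lceil K\ln(n/\eta)\rceil$ attempts per round. This approximates $f$ within $\eta$ by a test of length $L=O(nK\ell)$. Lemma 4 with $t=n$ applies because $n>C_1k\ell^5$, and it costs $\exp(O(K\ell^6))$.

**Case $k=\sqrt J$.** To simulate a round, choose one of the $d$ blocks uniformly and play the block rule that agrees with the policy on it. Accept if the context falls in that block. Each attempt succeeds with probability $1/d$, whatever the context and state. As before, we obtain a test of length $O(nd\ell)$ on block rules. Lemma 4 shortens it to $n$ rounds at a cost of $\exp(O(d\ell^6))$. Lemma 3 with $q\le dK^d$ then passes to the urn logger. This costs $\exp(O(d\ell^2))$ and adds no error.

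In each of these three cases, $f$ changes by at most $3\eta$ at every state. Since $\sum_s|\nu(s)|\le2$, the additive error in (1) is at most $3\eta\le\varepsilon/2$. ∎

### A.4 Proof of Theorem 3: Lower Bound

Let $r=\lfloor k/2048\rfloor$. We may assume $r\ge1$. Then $m\ge r+1$, $K\ge2048r$, and both $n$ and $J$ are at least $J_0=4096r^2$. Let $\lambda$ be uniform on $J_0$ contexts.

The index is a uniformly random rule $\sigma$. Call a round a *hit* if $A_t=\sigma(X_t)$. Put $\gamma=4/\sqrt n$. In state $j\in\{0,\dots,2r\}$, a hit has a Bernoulli reward with mean

$$\theta_j=\tfrac12+(j-r)\gamma\in[\tfrac14,\tfrac34].$$

All other rewards are fair bits. Let $Q_+$ and $Q_-$ put weight $2\binom{2r}{j}4^{-r}$ on the even and odd $j$, respectively. Playing $\sigma$ for $\lceil n/2\rceil$ rounds identifies $j$ with error at most $2e^{-4}<0.04$. So $D(Q_+,Q_-)>1/2$.

*Few hits reveal little.* Let $H=\lfloor n/(128r)\rfloor\ge n/(256r)$. For $g\in\{0,1\}^H$, let $p_g(\theta)$ be its probability under independent $\mathrm{Bernoulli}(\theta)$ draws. Then $p_g^{(i)}/p_g$ equals $i!$ times the $i$-th elementary symmetric polynomial in the variables $(g_t-\theta)/(\theta(1-\theta))$. These variables are independent and centered, with variance at most $16/3$ for $\theta\in[1/4,3/4]$. By orthogonality,

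$$\sum_g|p_g^{(i)}(\theta)|\le i!\sqrt{\tbinom Hi(16/3)^i}\le(16iH/3)^{i/2}.$$

A finite difference of order $2r$ and step $\gamma$ is $\gamma^{2r}$ times a fixed average of the derivative of order $2r$. So the laws of $H$ hit rewards under $Q_+$ and $Q_-$ are at total variation distance

$$4^{-r}\sum_g\Big|\sum_j(-1)^j\tbinom{2r}jp_g(\theta_j)\Big|\le(8\gamma^2rH/3)^r\le3^{-r}.\tag{12}$$

*Many hits are unlikely.* Let $Y$ be the number of hits. First consider the law $\mathbb P_0$ under which all rewards are fair bits. Under it, the session is independent of $\sigma$. Let $n_{xa}$ count the pulls of $a$ in context $x$, let $n_x=\sum_an_{xa}$, and let $z=J_0/(2n)\le1/2$. Superadditivity of $u\mapsto e^{zu}-1$ gives

$$\mathbb E_0e^{zY}=\mathbb E_0\prod_x\Big(\frac1K\sum_ae^{zn_{xa}}\Big)\le\mathbb E_0\prod_x\Big(1+\frac{e^{zn_x}-1}K\Big).$$

Mark each context independently with probability $1/K$. The right side is the moment generating function of the number of rounds with a marked context. If $B$ contexts are marked, that number is $\mathrm{Bin}(n,B/J_0)$. Since $e^z-1\le2z$, the right side is at most $\mathbb Ee^B\le e^{2J_0/K}$. Therefore

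$$\mathbb P_0(Y\ge H)\le\exp\Big(\frac{2J_0}K-\frac{J_0H}{2n}\Big)\le e^{-4r}.$$

Now draw the successive hit rewards in advance. Whether $Y\ge H$ depends only on the first $H$ of them and on randomness whose law is the same in all states. By the Cauchy–Schwarz inequality, in every state $j$,

$$\mathbb P_j(Y\ge H)^2\le(1+4r^2\gamma^2)^H\,\mathbb P_0(Y\ge H)\le e^{r/2-4r}.\tag{13}$$

Couple the first $H$ hit rewards under $Q_+$ and $Q_-$ using (12), and share all other randomness. The two sessions agree unless the coupling fails or $Y\ge H$. Thus (6) holds with $\tau=2e^{-r}$, and $N^*\ge e^r/4\ge e^{k/2048-3}$. ∎

For $r\ge2$, this family is easy to learn in two stages. Two rewards $R,R'$ from the same pair $(x,a)$ in one session satisfy $\mathbb E(R-\frac12)(R'-\frac12)=\gamma^2r/2$ if $a=\sigma(x)$, and the expectation is 0 otherwise. So polynomially many uniformly logged sessions find $\sigma$. One further session that plays $\sigma$ then identifies the sign with error below $0.04$.

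### A.5 Proof of Corollary 1

Only the last case in Appendix A.3 uses a non-uniform logger, which gives the upper bound. For the lower bound, use the models of Appendix A.4 with a single context. Under uniform logging, $Y\sim\mathrm{Bin}(n,1/K)$, so

$$\Pr(Y\ge H)\le\big(en/(KH)\big)^H\le(e/8)^H\le e^{-r}.$$

This replaces (13), and the rest of the proof is unchanged. ∎

### A.6 Proof of Corollary 2

Take either family above, and suppose that $N\tau\le1/20$. Recode reward 0 as $1/2$ and reward 1 as a fair bit. This preserves all information and gives every arm mean $1/2$.

Put $\gamma'=1/(40\sqrt n)$. For $\zeta\in\{\pm1\}$, define a model $\tilde Q_\zeta$ as follows. Draw a uniform sign $\chi$ and a state from $Q_\chi$, and put $\omega=\zeta\chi$. A new arm pays $0,\frac12,1$ with probabilities $\frac13-\omega\gamma',\frac13,\frac13+\omega\gamma'$. Then

$$\tilde Q_+-\tilde Q_-=\tfrac12\sum_{\omega=\pm1}\omega\,(Q_+-Q_-)\otimes\delta_\omega.$$

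For fixed $\omega$, a logger can simulate the new arm by itself. So (6) also holds for $\tilde Q_\pm$. The two laws of the dataset are thus within $1/20$ in total variation, on average over the index.

Define the *gain* of a policy as its expected total reward minus $n/2$. Gains lie in $[-\gamma'n,\gamma'n]$. A policy that knows the model can estimate $\chi$ in $\lceil n/2\rceil$ rounds with error below $0.04$. It then plays the new arm if and only if it estimates $\omega=1$. Its gain is at least $\frac12(0.92)\gamma'\lfloor n/2\rfloor\ge0.153\,\gamma'n$.

Now fix any policy and average over $\zeta$. The sign $\omega$ becomes uniform and independent of the rest of the state. Each pull of the new arm contributes at most $13\gamma'^2$ to the KL divergence between $\omega=1$ and $\omega=-1$. By Pinsker's inequality, the average gain is at most

$$\tfrac12\gamma'n\sqrt{13n\gamma'^2/2}\le0.032\,\gamma'n.$$

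Letting the policy depend on the dataset adds at most $\gamma'n/20$. The average excess Bayes regret is therefore at least

$$(0.153-0.032-0.05)\,\gamma'n\ge\sqrt n/600.\qquad∎$$
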